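# Oblivious routing with bounds independent of the size of the network

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious routing fixes a unit flow between every pair of nodes before the demands are known. We ask how well such a routing can perform in undirected edge-capacitated networks if the bound may depend on the demands but not on the network. For problems with at most $k$ commodities, whose demands are integral and sum to at most $D$, we show that the best possible competitive ratio is $\Theta(\min\{k,\log D\})$. The routing depends only on the network and on the numbers $k$ and $D$, and it can be computed in polynomial time.

Räcke proved an $O(\log n)$ bound, where $n$ is the number of nodes. An $O(\log k)$ bound was known when the terminals are given in advance. Our result gives $O(\log k)$ for any $k$ unit demands, wherever they are placed.

Plotkin and Tardos showed that the magnitude of the demands can be eliminated from bounds on the min-cut max-flow ratio. For oblivious routing, the size of the network can be eliminated but the magnitude of the demands cannot.

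## 1 Introduction

In a multicommodity flow problem, several commodities share the edges of a network, and each has to ship a given demand from its source to its sink. The *congestion* of a flow is the largest ratio between the flow on an edge and its capacity. If some cut has capacity only $S^*$ times the demand that it separates, then every flow has congestion at least $1/S^*$.

Leighton and Rao [17] showed that for uniform demands this lower bound is tight up to a factor $O(\log n)$. For integral demands with sum $D$, the first bounds involved both the network and $D$ [16]. Garg, Vazirani and Yannakakis [12] removed the dependence on the network and obtained $O(\log k\log D)$. Plotkin and Tardos [21] then removed the dependence on $D$, by showing that commodities of very different sizes can be rerouted around each other. The tight bound $O(\log k)$ is due to Linial, London and Rabinovich [18] and to Aumann and Rabani [4].

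All of these flows are chosen with full knowledge of the commodities. In an *oblivious* routing, the paths of a commodity depend only on its own source and sink. Räcke [22] proved that every undirected network has an oblivious routing whose congestion is always within a polylogarithmic factor of the optimum, and he later improved the factor to $O(\log n)$ [23]. This is the best possible bound in terms of $n$ [6, 19]. Moitra [20] considered the case where a set of $k$ terminals is specified in advance. For that case Charikar, Leighton, Li and Moitra [9] and Englert et al. [10] obtained $O(\log k)$.

This leads us to ask which of the parameters eliminated in [12, 21] can also be eliminated from oblivious routing, when the terminals are not known. Sending each commodity along its own maximum flow gives the ratio $k$. We know of no earlier bound that is independent of the network and grows more slowly than $k$, even for unit demands.

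We show that for every undirected network and every $D\ge2$, one oblivious routing achieves congestion $O(\log D)/S^*$ on all integral demands with sum at most $D$. For $k$ unit demands, the flow in the $O(\log k)$ theorem of [4, 18] can therefore be fixed before the sources and sinks are chosen. A routing that is within $O(\log D)$ of the optimal congestion can be found in polynomial time. We also obtain an $O(\log k)$-competitive online algorithm for splittable unit demands in undirected networks, where $k$ is the number of requests so far. The general online bound of Aspnes et al. [3] is $O(\log n)$. On the other hand, a standard example shows that $k$ demands of geometrically decreasing sizes force the ratio $k/2$. So the last step, from $\log D$ to $\log k$, is impossible for oblivious routing.

Our routing needs a bound on $D$, or alternatively on $k$. We leave open whether one oblivious routing can achieve the ratio $O(\log D)$ for all $D$ at once.

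## 2 Definitions and Notation

A *network* is a connected undirected graph $G=(V,E)$ with positive capacities $u(e)$. Parallel edges are allowed, and the auxiliary capacity functions in the proofs may have zeros. A *problem* consists of commodities $(s_i,t_i,d_i)$ with $s_i\ne t_i$ and $d_i>0$. The same pair may occur more than once. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest demand, and let $\hat D=\sum_i d_i/d_{\min}$. For integral demands, $\hat D$ is at most their sum.

For $U\subseteq V$, let $u(U)$ be the capacity of the edges leaving $U$, and let $d(U)$ be the demand separated by $U$. The *min-cut value* is
$$S^*=\min_{U:\,d(U)>0}\frac{u(U)}{d(U)}.$$
The problem satisfies the *cut condition* if $S^*\ge1$. We write $\lambda^*$ for the minimum congestion of a flow that satisfies all demands, so $\lambda^*\ge1/S^*$. The problem is *feasible* if $\lambda^*\le1$. The capacity of a minimum $s$–$t$ cut is $c(s,t)$, and $\mathrm{vol}(u)=\sum_e u(e)$.

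An *oblivious routing* gives each pair $s,t$ a probability distribution on simple $s$–$t$ paths. Each commodity splits its demand according to the distribution of its pair. The *competitive ratio* on a class of problems is the supremum, over the class, of the resulting congestion divided by $\lambda^*$.

Fix an orientation of the edges, and call the vectors in $\mathbb Z^E$ *chains*. We identify a path with its signed incidence vector. A *labeling* for a set $T\subseteq V$ assigns a chain $R(v)$ to every node $v$, so that $R(s)-R(t)$ is a unit flow from $s$ to $t$ whenever $s,t\in T$. Given a number $D$, we define
$$\mathrm{load}_R(f)=\sum_{vv'\in E}u(vv')\,|R(v)_f-R(v')_f|,\qquad \mathrm{cost}(R)=\sum_{f\in E}\min\{D,\mathrm{load}_R(f)\}.$$

## 3 Oblivious Routing with Bounded Total Demand

This section states the main result and reduces it to a theorem about labelings, which is proved in Section 4. We begin with the lower bound. It is the usual recursive argument for online routing [3, 6], applied to the diamond graphs of Imase and Waxman [15].

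**Lemma 3.1** For every $h\ge1$ there is a series-parallel network with unit capacities in which every oblivious routing has congestion at least $h/2$ on some feasible problem with demands $2^{h-1},\dots,2,1$.

*Proof:* Let $G_0$ be an edge, and call its ends its poles. Obtain $G_j$ from a 4-cycle by replacing each edge with a copy of $G_{j-1}$. Two opposite nodes of the cycle are the poles of $G_j$, and the other two are its sides. The graph $G_j$ has $4^j$ edges, its poles are at distance $2^j$, and it can carry $2^j$ units between them.

Start with $G_h$. In the current copy of $G_j$, place a demand of $2^{j-1}$ between the sides. Every path between the sides uses at least $2^j$ edges of this copy, so the average flow on its edges increases by at least $1/2$. Continue in the sub-copy with the largest average flow. After $h$ steps we reach an edge with flow at least $h/2$.

The problem is feasible, because each commodity can use the two sub-copies at a pole that does not belong to the chosen sub-copy. ∎

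**Theorem 3.2** For every undirected network and every integer $D\ge2$ there is an oblivious routing with congestion $O(\log D)/S^*$ on every problem with $\hat D\le D$. For rational capacities, an oblivious routing with congestion $O(\log D)\lambda^*$ on every such problem can be found in polynomial time.

We first draw three consequences.

**Corollary 3.3** Let $k,D\ge2$. Consider problems with at most $k$ commodities and integral demands of sum at most $D$. The best competitive ratio of an oblivious routing, in the worst undirected network, is $\Theta(\min\{k,\log D\})$. For at most $k$ unit demands it is $\Theta(\log k)$.

*Proof:* If every pair uses a scaled maximum flow, commodity $i$ causes congestion at most $d_i/c(s_i,t_i)\le\lambda^*$. This and Theorem 3.2 give the upper bounds. For the lower bounds, use Lemma 3.1 with $h=\min\{k,\lfloor\log_2D\rfloor\}$. In the unit case take $h=\lfloor\log_2k\rfloor$ and split the demands into units. ∎

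As in [21], let group $j$ consist of the commodities with demand in $[(4k)^{j-1}d_{\min},(4k)^jd_{\min})$. Let $S_j^*$ be the min-cut value of group $j$, if that group is nonempty.

**Corollary 3.4** For every undirected network and every $k\ge2$ there is an oblivious routing whose congestion on every problem with at most $k$ commodities is at most
$$O(\log k)\sum_j\frac1{S_j^*}\;\le\;\frac{O(\log(k\,d_{\max}/d_{\min}))}{S^*}.$$

*Proof:* The routing of Theorem 3.2 with $D=4k^2$ applies to every group. There are at most $1+\log_{4k}(d_{\max}/d_{\min})$ groups, and $S_j^*\ge S^*$. ∎

**Corollary 3.5** Splittable unit demands in an undirected network can be routed online so that, for every $k\ge2$, the congestion after $k$ requests is $O(\log k)$ times the optimum.

*Proof:* Route request $i$ by Theorem 3.2 with $D=2^{2^j}$, where $j\ge0$ is least with $i\le2^{2^j}$. The requests with a given $j$ cause congestion $O(2^j)\lambda^*$. These bounds sum to $O(\log k)\lambda^*$. ∎

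*Remark:* Plotkin and Tardos bound the optimal congestion by four times its maximum over the groups. By Lemma 3.1, the sum in Corollary 3.4 cannot be replaced by a maximum.

The restriction to undirected networks is also necessary, as an example of Azar et al. [5] shows. For $1\le i<j\le k+1$, let a source $a_{ij}$ have unit arcs to $b_i$ and $b_j$, and let each $b_i$ have a unit arc to a common sink. In any oblivious routing some $b_i$ receives at least $k/2$ units from its $k$ sources, although these can be routed with congestion 1.

We now turn to the proof of Theorem 3.2. As in [23], duality lets us bound a weighted sum of the edge loads instead of their maximum. No edge ever carries more than the total demand, so we may truncate the loads at $D$. The main step shows that truncation removes all dependence on the network.

**Theorem 3.6** Let $G$ be a connected graph with nonnegative rational capacities $u$, and let $D\ge2$. Suppose that $T$ lies in one component of the subgraph of edges with $u(e)\ge1$. Then $T$ has a labeling of cost $O(\log D)\,\mathrm{vol}(u)$.

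To apply this theorem we need trees that connect the possible terminals, and we need to divide the capacity among the trees. The trees come from the primal-dual method [2, 13], with the pruning rule used in [7].

**Lemma 3.7** A connected graph with nonnegative capacities $u$ has a spanning forest $M$ with $|M|\le2\,\mathrm{vol}(u)$, with components $T_1,\dots,T_q$, and sets $C_j\supseteq T_j$ with $u(C_j)<1$, such that the following holds. For $j<l$, the set $C_j$ is disjoint from $T_l$, and is either contained in $C_l$ or disjoint from it.

*Proof:* Start with singleton clusters, and call a cluster $C$ *active* if $u(C)\ge1$. Raise variables $y_C$, initially zero, at equal rates for all current active clusters. When an edge between two clusters has total $y$-value 1 on the sets that it leaves, add it to the forest and merge the two clusters. Stop when no current cluster is active. Then
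$$\sum_C y_C\le\sum_C y_C\,u(C)\le\mathrm{vol}(u).$$

Next, while some inactive cluster, past or present, is left by exactly one forest edge, delete that edge. Let $M$ be the result. Contracting in $M$ the clusters that were current at any one moment gives a forest with no inactive leaf. Hence the active clusters have average degree at most 2, and $|M|\le2\sum_C y_C$.

Call an inactive cluster *closed* if no edge of $M$ leaves it. The final clusters are closed. The *core* of a closed cluster $C$ is what remains of $C$ after removing all smaller closed clusters.

We claim that the path between two nodes of the core survives the pruning. Otherwise, consider the first of its edges to be deleted. The cluster responsible is closed and is a proper subset of $C$, so it contains neither end of the path. Two edges of the path therefore left this cluster, a contradiction.

Thus the nonempty cores are exactly the components of $M$. Number their clusters in order of increasing size. ∎

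Note that a pair with $c(s,t)\ge1$ lies in a single set $T_j$. The next lemma uses the idea behind the rerouting lemma of [21]: a small foreign flow can be reconnected through the terminals whose region it crosses.

**Lemma 3.8** For rational $u$ and the forest of Lemma 3.7, there are rational capacities $u_1,\dots,u_q$ with $\sum_j\mathrm{vol}(u_j)\le10\,\mathrm{vol}(u)$ and the following properties. We have $u_j\ge1$ on the tree $M_j$ that spans $T_j$. Every problem with terminals in $T_j$ that satisfies the cut condition for $u$ also satisfies it for $u_j$.

*Proof:* We process $j=1,\dots,q$ and maintain capacities $\bar u$, initially $u$. Before step $j$, two invariants hold for all $l\ge j$. First, $\bar u(C_l)<1$. Second, every problem within $T_l$ that satisfies the cut condition for $u$ satisfies it for $\bar u$.

Choose $Y$ with $T_j\subseteq Y\subseteq C_j$ to minimize $b=\bar u(Y)$, so $b<1$. Regard $V\setminus Y$ as one source and $T_j$ as one sink. Every maximum flow has value $b$ and saturates the edges entering $Y$. Choose an acyclic maximum flow $g$ that minimizes
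$$\sum_e\max\{0,\,|g(e)|-\bar u(e)/2\}.$$
We write $g(x,y)=-g(y,x)$, and call the arc $xy$ *light* if $g(x,y)<\bar u(xy)/2$.

Let $Y'$ be the set of nodes that can reach $T_j$ along light arcs. Then $T_j\subseteq Y'\subseteq Y$. No arc entering $Y'$ is light, so $\bar u(Y')\le2b<2$.

Moreover, $|g|\le\bar u/2$ inside $Y'$. Indeed, suppose that $g(x,y)>\bar u(xy)/2$ with $x,y\in Y'$. Push a little flow from $y$ to $x$, then along light arcs to $T_j$, and then back to $y$ against a flow path. All these arcs are light, so no term of the objective increases. The term of $xy$ decreases, a contradiction.

Let $u_j$ equal $\bar u$ inside $Y'$ and zero elsewhere, and add 2 on $M_j$. Consider a problem within $T_j$ that satisfies the cut condition for $u$, and a set $U$ with $d(U)>0$. Some edge of $M_j$ leaves $U$, and $\bar u(Y')<2$. Hence
$$d(U)=d(U\cap Y')\le\bar u(U\cap Y')\le u_j(U).$$

Obtain the next capacities $\bar u'$ by halving $\bar u$ inside $Y'$ and adding 1 on $M_j$. These changes are inside $C_j$, so the first invariant is preserved.

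For the second invariant, fix $t\in T_j$ and a set $U$, complemented if necessary so that $t\notin U$. Take the paths of $g$ that enter $Y$ from $U\setminus Y$, and continue them along $M_j$ to $t$. They saturate the edges from $U\setminus Y$ to $Y$, they obey $\bar u'$, and they use only edges with an end in $Y$. Each of them leaves $U$. Therefore $\bar u'(U)\ge\bar u(U\setminus Y)$. This suffices, since $Y$ contains no node of a later $T_l$.

Finally, $\mathrm{vol}(u_j)=2(\mathrm{vol}(\bar u)-\mathrm{vol}(\bar u'))+4|M_j|$. Summing over $j$ gives the bound. ∎

*Proof of Theorem 3.2:* Call a problem *admissible* if it satisfies the cut condition, has total demand at most $D^2$, and uses only pairs with $c(s,t)\ge1$. We first route all admissible problems with congestion $O(\log D)$. By rounding the capacities up by a factor of at most 2, we may assume for this purpose that they are rational.

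A *path system* $\Pi$ chooses one simple path for each pair with $c(s,t)\ge1$. Let $b_\Pi(e)$ be the largest flow that an admissible problem sends through $e$ under $\Pi$. We claim that for all nonnegative lengths $\ell$, some $\Pi$ satisfies
$$\sum_e\ell(e)b_\Pi(e)\le O(\log D)\sum_e\ell(e)u(e).\tag{1}$$
There are finitely many path systems, so by scaling and continuity we may take $\ell$ positive and integral. Subdivide each edge $e$ into $\ell(e)$ edges of capacity $u(e)$. This preserves admissibility.

In the subdivided graph, apply Lemmas 3.7 and 3.8. Apply Theorem 3.6, with $D^2$ in place of $D$, to each pair $u_j,T_j$, and let $R_j$ be the labeling. For $s,t\in T_j$, choose a simple $s$–$t$ path in the support of $R_j(s)-R_j(t)$.

The commodities of an admissible problem that lie in $T_j$ send at most $D^2$ through an edge $f$. They also send at most
$$\sum_i d_i\,|R_j(s_i)_f-R_j(t_i)_f|\le\mathrm{load}_{R_j}(f).$$
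This inequality is the sum of the cut conditions for $u_j$ over the sets $\{v:R_j(v)_f>\theta\}$, $\theta\in\mathbb Z$. Summing over $f$ and $j$ proves (1).

By the minimax theorem, some distribution on path systems has $\mathbb E\,b_\Pi(e)\le\alpha u(e)$ for every $e$, where $\alpha=O(\log D)$. This is the required routing for admissible problems.

Now say that a pair has *class* $j\in\mathbb Z$ if $D^j\le c(s,t)<D^{j+1}$. Route such a pair by the routing constructed for the capacities $u/D^j$. Consider a problem with $\hat D\le D$, scaled so that $S^*=1$, and let $D^a\le d_{\min}<D^{a+1}$. Its total demand is below $D^{a+2}$, and each of its pairs has class at least $a$.

Classes $a$ and $a+1$ cause congestion at most $\alpha$ each. For $j\ge a+2$, multiply the demands of class $j$ by $D^{j-a-2}$. Their sum is still below $D^j$, so they are feasible by a convex combination of single-commodity flows. Class $j$ therefore causes congestion at most $\alpha/D^{j-a-2}$. The total is at most $4\alpha$, which proves the first claim.

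For the second claim, scale instead so that $\lambda^*=1$. The same argument then needs only a routing that is good for *feasible* admissible problems, for each class that occurs. As in [5], the best such routing solves a linear program whose variables are the unit flows. Finding a violated constraint amounts to maximizing the flow on one edge over all feasible admissible problems, which is itself a linear program of polynomial size. The ellipsoid method completes the proof. ∎

## 4 Labelings of Small Cost

It remains to prove Theorem 3.6. The random clustering method of [8, 11] sends every node to centers at increasing distances, and pays for every distance scale. It loses a factor $\log n$ even on a path.

We use paths as centers, as is done for other embeddings in [1]. While neighboring nodes follow the same path, their contributions cancel, and so we pay mainly when the path changes. Where many paths compete, we buy a random sample of them at price $D$ per edge, in the manner of rent-or-buy algorithms [14]. This works up to the first scale at which long paths become scarce somewhere. At that scale we shrink the instance and use induction.

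Throughout, $\varepsilon=10^{-5}$ and $K=10^{14}D$, and all implicit constants are absolute. Let $\rho$ be the distance in $G$ with unit edge lengths, and let $B(Y,x)=\{v:\rho(v,Y)\le x\}$. We may assume that $T$ is a whole component of the edges with $u(e)\ge1$, and that $|T|\ge2$. We call its nodes *terminals*.

Choose $\omega>0$ so that all capacities are integer multiples of $\omega$. Regard an edge $e$ as $u(e)/\omega$ *wires* of weight $\omega$. For a path $P$, let $|P|$ be its number of nodes.

**Lemma 4.1** There is a family of simple paths, called *strands*, such that every wire is owned by exactly one strand through its edge, no strand owns two wires of the same edge, and the following hold.

(a) The distance along a strand between two of its nodes $a,b$ is at most $\rho(a,b)/\varepsilon$.

(b) A strand $P$ owns at least $|P|/4$ wires.

(c) For every $\kappa\ge1$ there is a metric $\sigma$ with $\sigma\le\rho\le\max\{\kappa,2\sigma\}$, in which the ends of every wire owned by a strand with $|P|\le\kappa$ are at distance at most $\varepsilon$.

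*Proof:* Call an edge *open* if it has a wire without an owner. Let $\sigma$ be the distance when open edges have length $\varepsilon$ and the other edges have length 1. While an open edge exists, choose among the pairs $x\ne y$ with $\sigma(x,y)\le\rho(x,y)/2$ one that maximizes $\rho(x,y)$. Make a $\sigma$-shortest $x$–$y$ path a strand, and give it one wire from each of its open edges.

Subpaths of this path are $\sigma$-shortest and $\sigma\le\rho$, which gives (a). The path has at least $\rho(x,y)$ edges, and at most $\rho(x,y)/2$ of them are not open. This gives (b). For (c), take $\sigma$ at the first moment when no eligible pair has $\rho(x,y)>\kappa$. All strands chosen before then have $|P|>\kappa$. ∎

Define a measure on the nodes by $\mu(Y)=\omega\sum_P|P\cap Y|$. The edges at a node $v$ have total capacity at most $2\mu(v)$, and $\mu(V)\le4\,\mathrm{vol}(u)$. Every terminal $t$ has $\mu(t)\ge1$. Since $T$ is connected,
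$$\mu(B(t,x))\ge|T\cap B(t,x)|\ge\min\{|T|,x\}.\tag{2}$$

Let $\mathrm{size}(P)=|P|+\rho(P,T)$, and let $\tau_P=K\,\mathrm{size}(P)$ be the *lifetime* of $P$. Call a pair $(Y,\Delta)$ *loose* if $\mu(Y)>0$ and
$$\omega\sum_{P:\,\tau_P\le\Delta}|P\cap Y|\;\ge\;(1-\varepsilon)\,\mu(B(Y,2\Delta)).$$
The pair $(V,\max_P\tau_P)$ is loose. A loose pair stays loose when $\Delta$ is rounded down to a lifetime. So there is a least $\Delta$ that occurs in a loose pair, and it is a lifetime. We denote it by $\Delta^*$.

Let $\Delta_i=4^i$. The *rate* of $P$ at scale $i$ is
$$m_i(P)=\omega\,\min\{1,|P|/\Delta_i\}\,\min\{1,\tau_P/\Delta_i\}.$$
Note that $m_i(P)/16\le m_{i+1}(P)\le m_i(P)$. Also,
$$\sum_{i:\ 2000\Delta_i\ge\mathrm{size}(P)}\Delta_i\,m_i(P)=O(\log K)\,\omega|P|.\tag{3}$$
Indeed, each term is at most $\omega|P|$, there are $O(\log K)$ terms with $\Delta_i\le\tau_P$, and the others decrease geometrically.

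**Lemma 4.2** If $1\le\Delta_i<\Delta^*$, then for every node $v$,
$$\sum_{P:\,\rho(v,P)\le\Delta_i}m_i(P)=\Omega\big(\mu(B(v,\Delta_i/2))/\Delta_i\big).$$

*Proof:* Write $\Delta=\Delta_i$, and let
$$\nu=\omega\sum_P|P\cap B(v,\Delta)|\,\min\{1,\tau_P/\Delta\}.$$
By Lemma 4.1(a), $|P\cap B(v,\Delta)|\le(3/\varepsilon)\min\{|P|,\Delta\}$. So it suffices to prove that $\mu(B(v,\Delta/2))\le24\nu/\varepsilon^2$. Suppose not, and define
$$x_0=\Delta/2,\qquad a_j=\mu(B(v,x_j)),\qquad y_j=\frac{2\nu\Delta}{\varepsilon a_j},\qquad x_{j+1}=x_j+2y_j.$$
We show by induction that $a_j\ge(1+\varepsilon/2)^ja_0$ for all $j$, which is impossible in a finite graph.

If this holds up to $j$, then $x_{j+1}\le\Delta/2+12\nu\Delta/(\varepsilon^2a_0)\le\Delta$. By the definition of $\nu$, the strands with $\tau_P>y_j$ contribute at most $\nu\Delta/y_j=\varepsilon a_j/2$ to $a_j$. The pair $(B(v,x_j),y_j)$ is not loose, since $y_j\le\Delta<\Delta^*$. Hence $(1-\varepsilon/2)a_j<(1-\varepsilon)a_{j+1}$, and so $a_{j+1}\ge(1+\varepsilon/2)a_j$. ∎

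We choose centers by exponential clocks. Let $A$ be a space with a finite measure $|\cdot|$. Take a Poisson process of unit intensity on $A\times[0,\infty)$, where the second coordinate is time. The *first point* of a subset of $A$ is the earliest point above it. Given $H>0$, call a point *early* if its time is at most $1/H$, and *late* otherwise.

A pair of sets $L\subseteq U$ with $|L|>0$ is *settled* if the first point of $L$ is early or is also the first point of $U$. In that case the sets between $L$ and $U$ either all have early first points or all have the same first point. Let $\varphi_H(x)=\ln(1+H/x)$.

**Lemma 4.3** (a) The pair $L\subseteq U$ is unsettled with probability at most $2(\varphi_H(|L|)-\varphi_H(|U|))$.

(b) Let the sets $A(x)$ increase with $x$, let $|A(\Delta)|>0$, and let $0\le s\le\Delta$. Choose $x$ uniformly in $[2\Delta,3\Delta]$, independently of the process. Then $A(x-s)\subseteq A(x+s)$ is unsettled with probability at most
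$$\frac{4s}{\Delta}\big(\varphi_H(|A(\Delta)|)-\varphi_H(|A(4\Delta)|)\big).$$

*Proof:* Let $a=|L|$ and $b=|U|$. The probability in (a) is
$$\int_{1/H}^\infty ae^{-at}\big(1-e^{-(b-a)t}\big)\,dt=a\int_a^b\frac{(1+x/H)e^{-x/H}}{x^2}\,dx\le\int_a^b\frac{2\,dx}{x(1+x/H)},$$
since $(1+y)^2e^{-y}\le2$ for $y\ge0$. The last integral equals $2(\varphi_H(a)-\varphi_H(b))$.

For (b), the function $g(x)=\varphi_H(|A(x)|)$ is nonincreasing. Hence $\int_{2\Delta}^{3\Delta}(g(x-s)-g(x+s))\,dx\le2s(g(\Delta)-g(4\Delta))$, and (a) applies. ∎

Let $F$ be a set of edges, which we think of as bought. Write $a\equiv b$ if $F$ connects $a$ and $b$, and let $\|g\|_F=\sum_{f\notin F}|g_f|$. A chain *leads from $a$ to $b$ modulo $F$* if adding some chain supported on $F$ makes it a unit flow from $a$ to $b$.

Let $\gamma_F(a,b)$ be a shortest path from $a$ to $b$ in $G/F$. We choose these paths to depend only on the components of $a$ and $b$, and so that $\gamma_F(b,a)=-\gamma_F(a,b)$.

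The next lemma moves nodes through any number of scales at a price of only $O(\log K)$.

**Lemma 4.4** Let $r=4^I$ with $I\ge1$, $r\le4|T|$ and $10^6r\le\Delta^*$. Let $N\subseteq B(T,r/4)$ and $N^+=B(N,10^6r)$. There are a random edge set $F$, and random nodes $p(v)$ and chains $W(v)$ for $v\in N$, with the following properties. Both $\rho(v,p(v))$ and $\|W(v)\|_F$ are always $O(r)$. If $v$ is a terminal, then $W(v)$ leads from $v$ to $p(v)$ modulo $F$. Finally,
$$\mathbb E\Big[D|F|+\sum_{vv'\in E:\ v,v'\in N}u(vv')\Big(\|W(v)-W(v')\|_F+r\,\mathbf 1[p(v)\not\equiv p(v')]\Big)\Big]=O(\log K)\,\mu(N^+).$$

*Proof:* We use the Poisson process on $A=\bigcup_P\{P\}\times[0,\omega]$, with $H=D$ and $\varphi=\varphi_D$. Define
$$A_i(v,x)=\bigcup_{P:\,\rho(v,P)\le x}\{P\}\times[0,m_i(P)],\qquad L_i(v)=A_{i+1}(v,\Delta_i),\qquad U_i(v)=A_i(v,\Delta_{i+2}).$$
For $1\le i\le I+4$, Lemma 4.2 gives
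$$|L_i(v)|=\Omega\big(\mu(B(v,\Delta_i/2))/\Delta_i\big).\tag{4}$$
Say that $v\in N$ is *near* at scale $i\ge1$ if $\rho(v,T)\le\Delta_i/4$. For such $v$ and $i\le I+4$, (2) and (4) give $|L_i(v)|=\Omega(1)$. For $v$ near at scale $i\le I$, put
$$\beta_i(v)=\varphi(|L_i(v)|)-\varphi(|U_i(v)|).$$
In all other cases put $\beta_i(v)=0$.

*The sum of the $\beta_i$.* We first show that
$$\sum_{v\in N}\mu(v)\sum_i\beta_i(v)=O(\log K)\,\mu(N^+).\tag{5}$$
Let $\eta_i(v)$ be the sum of $m_i(P)$ over the strands with $\rho(v,P)\le\Delta_{i+2}$ and $|P|<\Delta_{i+5}$. A longer strand has $m_i(P)=m_{i+5}(P)$, so $|U_i(v)|\le|L_{i+4}(v)|+\eta_i(v)$. Since $|\varphi'(x)|\le1/x$, a node that is near at scale $i$ satisfies
$$\beta_i(v)\le\varphi(|L_i(v)|)-\varphi(|L_{i+4}(v)|)+\frac{\eta_i(v)}{|L_{i+4}(v)|}.$$
For each $v$, the differences telescope to $O(\log D)$.

To bound the last terms, fix $i$ and a strand $P$ with $|P|<\Delta_{i+5}$. The set $B(P,\Delta_{i+2})$ is a union of at most 64 sets of diameter at most $3\Delta_{i+2}\le\Delta_{i+4}/2$. On each of these sets, the sum of $\mu(v)/\mu(B(v,\Delta_{i+4}/2))$ is at most 1. By (4), the pair $(i,P)$ therefore contributes $O(\Delta_im_i(P))$ to the sum in (5).

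The pair contributes only if $P$ is within $\Delta_{i+2}$ of a node that is near at scale $i$. In that case $P\subseteq N^+$ and $\mathrm{size}(P)\le2000\Delta_i$. Now (3) proves (5).

*Leaders and positions.* For $1\le i\le I$, independently choose a uniform radius $x_i\in[2\Delta_i,3\Delta_i]$ and a uniform offset $\zeta_i\in\{0,\dots,\Delta_i-1\}$. If $v$ is near at scale $i$, its *leader* is the strand of the first point of $A_i(v,x_i)$. We call the leader early or late according to this point.

Number the nodes of each strand $P$ consecutively from 0, and let
$$h_P(v)=\min\Big\{|P|-1,\ \min_{a\in P}\big(\mathrm{index}(a)+\rho(v,a)/\varepsilon\big)\Big\}.$$
This integer function changes by at most $1/\varepsilon$ along an edge. By Lemma 4.1(a), it agrees with the index on $P$.

If $P$ is the leader of $v$ at scale $i$, round $h_P(v)$ down to an element of $\{0\}\cup(\zeta_i+\Delta_i\mathbb Z)$. The node of $P$ with this index is the *position* $p_i(v)$. Comparing it with the node of $P$ closest to $v$ gives $\rho(v,p_i(v))\le7\Delta_i/\varepsilon$.

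*The bought edges.* Cut each strand $P$ into consecutive *blocks*, each with between $\min\{|P|,r\}$ and $2r$ nodes. Keep the blocks that come within $7r/\varepsilon$ of $N$. They lie in $N^+$. A kept block of $P$ is *alive* at scale $i\in\{1,\dots,I\}$ if $\rho(P,T)\le4\Delta_i$ and there is an early point above $\{P\}\times[0,m_i(P)]$.

Put into $F$ the edges of every block that is ever alive, and start with each such block in its own class. For $i=1,\dots,I$, while two blocks in different classes are alive at scale $i$ and within distance $15\Delta_i/\varepsilon$, add a shortest path between them to $F$ and merge their classes. This ensures that
$$p_i(v)\equiv p_i(v')\quad\text{if $v$ and $v'$ are adjacent and both have early leaders at scale $i$.}\tag{6}$$

Represent each class by a block whose last alive scale is largest. Charge each added path to the block that stops being a representative. A block is charged at most once, and the charge is $O(\Delta_i)$ for its last alive scale $i$. Thus a block $Q$ of $P$ contributes to $\mathbb E|F|$ at most
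$$\frac{\omega|Q|}{D}+\frac{O(1)}{D}\sum_{i\le I:\ \rho(P,T)\le4\Delta_i}\Delta_im_i(P).$$
The terms with $\Delta_i\le|P|$ sum to $O(\omega\min\{|P|,r\})=O(\omega|Q|)$. If there are other terms, then $Q=P$, and (3) bounds their sum by $O(\log K)\,\omega|Q|$. Summing over the blocks gives $D\,\mathbb E|F|=O(\log K)\,\mu(N^+)$.

*The chains.* If $v$ has a late leader $P$ at scale $i$, its *state* $v_i$ is the pair $(P,p_i(v))$. If the leader is early, the state is the $F$-component of $p_i(v)$. A terminal also has a position $p_0(v)=v$, and its state $v_0$ is its own $F$-component.

For two states that are pairs with the same strand, let $\gamma$ be the path along that strand between their positions. For any other two states, let $\gamma$ be the path $\gamma_F$ between their positions. In both cases $\gamma$ depends only on the states, is antisymmetric, and leads from one position to the other modulo $F$. Its norm $\|\gamma\|_F$ is at most $1/\varepsilon$ times the distance between the positions.

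Let $\xi_0=0$ and $\xi_I=r/4$. For $0<i<I$, independently choose $\xi_i$ uniformly in $[\Delta_i/8,\Delta_i/4]$. Define
$$p(v)=p_I(v),\qquad W(v)=\sum_{0\le i<I:\ \rho(v,T)\le\xi_i}\gamma(v_i,v_{i+1}).$$
The $i$th term has norm $O(\Delta_i)$, and a terminal has all the terms. It remains to bound the contribution of an edge $vv'$ inside $N$.

*One scale.* Suppose that $v$ and $v'$ are both near at scale $i\le I$. Let $E_i$ be the event that $A_i(v,x_i-1)\subseteq A_i(v,x_i+1)$ is unsettled. By Lemma 4.3(b), $\Pr[E_i]\le4\beta_i(v)/\Delta_i$.

Both $A_i(v,x_i)$ and $A_i(v',x_i)$ lie between these two sets. So outside $E_i$, either both leaders are early, and $v_i=v_i'$ by (6), or they come from the same late point. In the second case the states differ only if the rounding separates the two nodes. Given all the choices other than the offsets, this has probability at most $1/(\varepsilon\Delta_i)$. Hence
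$$\Pr[v_i\ne v_i']=O\big((1+\beta_i(v))/\Delta_i\big).\tag{7}$$

*Cancellation.* We cannot sum the constant term in (7) over all scales. Instead, for $v,v'$ near at scale $i<I$, consider
$$Z_i=\gamma(v_i,v_{i+1})+\gamma(v_{i+1},v'_{i+1})-\gamma(v'_i,v'_{i+1})-\gamma(v_i,v'_i).$$
This chain has norm $O(\Delta_i)$. It vanishes if $v_i=v_i'$ and $v_{i+1}=v_{i+1}'$. It also vanishes if all four states are pairs with the same strand.

Let $E_i'$ be the event that $L_i(v)\subseteq U_i(v)$ is unsettled, so $\Pr[E_i']\le2\beta_i(v)$. Both $A_i(v,x_i)$ and $A_{i+1}(v,x_{i+1})$ lie between these sets. If none of $E_i,E_{i+1},E_i'$ occurs, then the four leaders are all early or all come from the same late point, and so $Z_i=0$.

If only $E_i'$ occurs, then $Z_i\ne0$ requires that the rounding separate $v$ and $v'$ at scale $i$ or $i+1$. The offsets are independent of all three events. Therefore
$$\mathbb E\|Z_i\|_F\le O(\Delta_i)\Big(\Pr[E_i]+\Pr[E_{i+1}]+\frac{2\Pr[E_i']}{\varepsilon\Delta_i}\Big)=O(\beta_i(v)+\beta_{i+1}(v)).\tag{8}$$

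Let $j\ge1$ be the first scale at which both nodes are near, and let $l=\min\{j+1,I\}$. Both $W(v)$ and $W(v')$ contain every term with $l\le i<I$. These terms contribute to $W(v)-W(v')$ exactly
$$\gamma(v_l,v_l')-\gamma(v_I,v_I')+\sum_{i=l}^{I-1}Z_i.$$

Of the earlier terms, only those with $i\in\{j-1,j\}$ can be present. A term with $i=0$ has norm $O(1)$. For $i\ge1$, the probability that the $i$th term is present for just one of the two nodes is at most $8/\Delta_i$. If it is present for both, the two terms differ only when the states differ at scale $i$ or $i+1$. So (7) and (8) give
$$\mathbb E\Big[\|W(v)-W(v')\|_F+r\,\mathbf 1[p(v)\not\equiv p(v')]\Big]=O\Big(1+\sum_i\beta_i(v)\Big).$$
Multiply by $u(vv')$, sum over the edges, and apply (5). ∎

*Proof of Theorem 3.6:* We prove the bound $\alpha\,\mathrm{vol}(u)$, where $\alpha$ is a large constant multiple of $\log K=O(\log D)$. We keep $\omega$ fixed and use induction on the number of wires. If $|T|\le1$, the zero labeling suffices.

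A *move* consists of an edge set $F$, a map $\pi:V\to V$, and chains $X(v)$, such that $X(t)$ leads from $t$ to $\pi(t)$ modulo $F$ for every terminal $t$. Its *price* is
$$D|F|+\sum_{vv'\in E}u(vv')\,\|X(v)-X(v')\|_F.$$

A move defines a new instance on $G/F$, with loops deleted. Obtain its capacities $u'$ by laying $u(vv')$ along a shortest path from $\pi(v)$ to $\pi(v')$, for every edge $vv'$. The new terminal set $\pi(T)$ is connected by edges with $u'\ge1$.

Given a labeling $R'$ of the new instance, put $R(v)=X(v)+R'(\pi(v))$. Fix a terminal $t_0$. For each terminal $t$, the chain $R(t)-R(t_0)$ leads from $t$ to $t_0$ modulo $F$. So $R$ becomes a labeling after we adjust its coordinates in $F$. Each edge of $F$ costs at most $D$, and the triangle inequality on the other edges gives
$$\mathrm{cost}(R)\le\text{price}+\mathrm{cost}(R').$$
It therefore suffices to find a random move with
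$$\mathbb E[\text{price}+\alpha\,\mathrm{vol}(u')]<\alpha\,\mathrm{vol}(u).\tag{9}$$
Some outcome then satisfies this strict inequality. That outcome has fewer wires, so induction applies.

*Case 1: $\Delta^*\ge4\cdot10^6|T|$.* Apply Lemma 4.4 with $|T|\le r<4|T|$ and $N=B(T,r/4)$. Choose $\xi$ uniformly in $[r/8,r/4]$, and let $\pi$ map every node to $t_0$. Put $X(v)=W(v)+\gamma_F(p(v),t_0)$ on $B(T,\xi)$, and $X(v)=0$ elsewhere.

All these chains have norm $O(r)$, and an edge leaves $B(T,\xi)$ with probability at most $8/r$. By Lemma 4.4, the expected price is $O(\log K)\,\mathrm{vol}(u)$. Since $u'=0$, inequality (9) holds.

*Case 2: $\Delta^*<4\cdot10^6|T|$.* Let $(Y,\Delta^*)$ be loose, and put $\mu^*=\mu(B(Y,2\Delta^*))$ and $\kappa=\Delta^*/K\ge1$. Let $\sigma$ be the metric of Lemma 4.1(c). Choose $r$ uniformly among the powers of 4 in $[8\kappa,\sqrt K\kappa]$. There are at least $(\ln K)/4$ of them, and each satisfies $r\le\Delta^*/10^7\le|T|$.

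Apply Lemma 4.4 to $N=B(T,r/4)\cap B(Y,\Delta^*)$. Note that $N^+\subseteq B(Y,2\Delta^*)$.

Next we choose a center for every $v\in N$. Take a new Poisson process on $T$ with the counting measure and $H=D\Delta^*$, and choose $x$ uniformly in $[2r,3r]$. The center $q(v)$ is the terminal of the first point of $\{t\in T:\sigma(v,t)\le x\}$. This set is nonempty, and $\rho(v,q(v))\le6r$.

Enlarge $F$ as follows. While two terminals in $B(N,6r)$ have early points, are within distance $13r$, and are not connected by $F$, add a shortest path between them. There are at most $\mu^*$ terminals in $B(N,6r)$, so this adds at most $13r\mu^*/H=O(\mu^*/D)$ edges in expectation. The conclusions of Lemma 4.4 about $W$ and $p$ remain true for the larger set. Adjacent nodes whose centers are both early now have $q(v)\equiv q(v')$.

Fix an edge $vv'$, and let $n(y)$ be the number of terminals within $\sigma$-distance $y$ of $v$. For each $r$ with $v,v'\in N$, Lemma 4.3(b) gives
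$$r\Pr[q(v)\not\equiv q(v')\mid r]\le4\sigma(v,v')\big(\varphi_H(n(r))-\varphi_H(n(4r))\big).$$
For these $r$ we have $n(r)\ge3r/4\ge\kappa$ by (2). The differences therefore telescope to at most $\varphi_H(\kappa)=\ln(1+DK)\le2\ln K$. Averaging over $r$ gives
$$\mathbb E\big[r\,\mathbf 1[v,v'\in N\text{ and }q(v)\not\equiv q(v')]\big]\le32\,\sigma(v,v').\tag{10}$$

Finally, choose $\xi\in[r/8,r/4]$ and $y\in[\Delta^*/2,\Delta^*]$ uniformly, and let $N'=B(T,\xi)\cap B(Y,y)$. For $v\in N'$ put
$$\pi(v)=q(v),\qquad X(v)=W(v)+\gamma_F(p(v),q(v)).$$
For all other nodes put $\pi(v)=v$ and $X(v)=0$.

Given $r$, these chains have norm $O(r)$, and an edge leaves $N'$ with probability at most $10/r$. Only edges that meet $B(Y,\Delta^*)$ contribute to the sum in the price, and their total capacity is at most $2\mu^*$. By Lemma 4.4 and (10), the expected price is $O(\log K)\,\mu^*$.

It remains to show that the volume decreases. An edge that meets $B(Y,\Delta^*)$ is replaced by a path of expected length at most $13\cdot32+7\cdot10+1<500$. The three terms correspond to two, one and no ends in $N'$. No other edge becomes longer.

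Call a strand *short* if it meets $Y$ and has $\tau_P\le\Delta^*$, that is, $\mathrm{size}(P)\le\kappa$. Every node of a short strand is within $\kappa$ of both $T$ and $Y$, and so always lies in $N'$. By Lemma 4.1(c) and (10), each of its wires is replaced by a path of expected length at most $416\varepsilon<0.01$.

Since $(Y,\Delta^*)$ is loose, Lemma 4.1(b) shows that these wires weigh at least $(1-\varepsilon)\mu^*/4$. The other strands contribute at most $\varepsilon\mu^*$ to $\mu^*$, so their wires that meet $B(Y,\Delta^*)$ weigh at most $2\varepsilon\mu^*$. Hence
$$\mathbb E\,\mathrm{vol}(u')\le\mathrm{vol}(u)-0.99(1-\varepsilon)\frac{\mu^*}{4}+1000\,\varepsilon\mu^*\le\mathrm{vol}(u)-\frac{\mu^*}{5}.$$
As $\mu^*>0$, this and the bound on the price give (9). ∎
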